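# Scheduling Splittable Coflows in Multi-Core OCS Networks: The Gap to the Aggregate Bandwidth Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Data center networks add capacity by running optical circuit switching (OCS) cores in parallel. If the cores have total port rate $R$, a coflow with maximum port load $\rho$ needs time at least $\rho/R$. This bound is used to analyze scheduling algorithms, but how closely an optimal schedule can approach it appears not to have been studied.

We answer this question in the not-all-stop model in which a flow may be divided among cores but has at most one uninterrupted circuit on each. For $K\ge2$ identical cores and zero reconfiguration delay, the worst-case ratio of the optimal completion time to $\rho/R$ lies between $1+\Omega(1/\sqrt K)$ and $1+O(\sqrt{\log K/K})$. The worst case is taken over all demand matrices and all port counts. For heterogeneous cores, the ratio tends to one exactly when the fastest core's share of $R$ tends to zero. The upper bound comes from a randomized polynomial-time algorithm. On identical cores, a reconfiguration delay $\delta$ adds $O(\delta+\tau\delta\log K/K)$ to its guarantee, where $\tau$ is the maximum number of flows at a port.

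## I. Introduction

A communication stage of a parallel job ends when its last transfer ends. The coflow abstraction [2] treats these transfers as one unit and measures them by the coflow completion time (CCT). Optical fabrics such as Jupiter [3] carry traffic over many parallel circuit switches, so a scheduler must both divide the demand among cores and sequence the circuits within each core.

Wang, Shen, Tian, and Wang [1] formulate this problem for $K$ heterogeneous cores under not-all-stop reconfiguration. Their model permits one non-preemptive subflow of each flow on each core, although their algorithm keeps flows whole. Their guarantees rest on the lower bound $\delta+\rho/R$, which treats the cores as one ideal switch of rate $R$. Their schedule finishes by $2(\rho/r_{\max}+\tau\delta)$, where $r_{\max}$ is the largest core rate. Running one greedy schedule on all cores simultaneously gives $2(\rho/R+\tau\delta)$. To our knowledge, no coefficient below $2$ has been published for arbitrary demands and port counts, even when $\delta=0$ and $K$ is large.

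We ask how much of the aggregate bandwidth a coflow can always use. Let $\lambda=r_{\max}/R$. We prove two bounds in the model of [1].

* **Lower bound (Theorem 1).** For any $K$ cores, some coflow on $O(\sqrt K)$ ports needs time at least $(1+\frac1{29\sqrt K})\rho/R$. The worst-case ratio is also at least $1+\lambda/3$.
* **Upper bound (Theorem 2).** With flow splitting, every coflow can be completed by
$$\Big(1+C\sqrt{\lambda\ln(2/\lambda)}\Big)\frac\rho R+C\big(1+\tau\lambda\ln(2/\lambda)\big)\delta,$$
where $C$ is an absolute constant.

For identical cores and $\delta=0$, the unavoidable loss is therefore $K^{-1/2}$, up to a factor $O(\sqrt{\log K})$. Dividing a fixed capacity among more cores eventually removes the cost of non-preemption. The constant $C$ is large, so the improvement over the factor $2$ is asymptotic in $K$.

The main difficulty is to make the loss independent of the port count. Large flows determine when ports are free, while each small flow needs both of its ports to be free together. Flow sizes may also span arbitrarily many scales. Our algorithm has each port reserve time for each scale, and only then assigns flows to the reserved times.

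Section II reviews earlier work, and Section III gives the model and tools. Section IV contains the lower bound, the algorithm, and its analysis. Section V concludes.

## II. Related Work

### A. Single-Core OCS Networks and Open Shops

One coflow on one not-all-stop core is a non-preemptive open shop. With free preemption, the load bound is attained exactly [4]. Without it, Racsmány's greedy argument [5] gives twice the load bound, as does Sunflow [6] for circuits. A standard example needs almost $3/2$ times the load; see the survey [7]. Recent preprints determine the exact approximation ratio of greedy schedules, which tends to $2$ as the number of machines grows [8], and prove NP-hardness of approximation below $4/3$ [9]. Cherniavskii *et al.* [10] attain the load bound on $N$ machines when the maximum machine load is at least $23N$ times the longest operation. Our bounds make no assumption on flow sizes.

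### B. Multi-Core Networks

Weaver [11] assigns whole flows to packet-switched cores. For OCS cores, Wang *et al.* [12] improve the guarantee of [1] for total weighted CCT to $O(K)$. Chen [13] obtains constant factors, including $6$ for makespan on not-all-stop cores, relative to the best schedule without splitting. Such schedules cannot approach $\rho/R$ in general, since a single flow takes time $\rho/r_{\max}$. Liang *et al.* [14] allow splitting over parallel all-stop switches and give heuristics and single-port lower bounds. None of these works proves a worst-case ratio that tends to one with $K$.

### C. Rounding Techniques

We use Euler splitting [15], randomized as in dependent rounding [16]. Refining a schedule by repeated use of the local lemma goes back to Leighton, Maggs, and Rao [17]. Lemma 1 is the Beck–Fiala argument [19] in its multicolor form [20]; Chen [13] applies a related one-sided rounding to port constraints. Our lower-bound instance joins two copies of the $3/2$ example by an all-to-all demand.

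## III. System Model and Problem Formulation

### A. Network Architecture and Traffic

There are $K$ cores, each with the same $N$ ingress and $N$ egress ports. A coflow is a nonzero nonnegative $N\times N$ matrix $D$. Its positive entries are *flows*, which we view as edges of a bipartite graph on the ports. Table I lists the notation.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $r^k,\ r_{\max},\ R$ | Rate of core $k$, largest rate, total rate |
| $\rho,\ \tau$ | Maximum load and maximum number of flows at a port |
| $\delta$ | Reconfiguration delay, $\delta\ge0$ |
| $\lambda$ | $r_{\max}/R$ |
| $\omega$ | $\sqrt{\lambda\ln(2/\lambda)}$ |
| $\Delta$ | $(1+\tau\omega^2)\delta$ |

### B. Reconfiguration Mechanism

Following [1], a schedule chooses nonnegative matrices $D^k$ with $\sum_kD^k=D$. A positive entry $d$ of $D^k$ holds both of its ports on core $k$ for one interval of length $\delta+d/r^k$. Reconfiguration comes first and transmission follows. Intervals sharing a port on the same core must not overlap.

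We call a set of cores that run the same circuits at the same times a *bundle*. Its cores share each subflow in proportion to their rates. A bundle thus acts as one core whose rate is the sum of their rates.

It is convenient to measure time on a core in units of data. Up to time $T$, a core or bundle of rate $r$ provides a *window* of length $rT$. Each flow transmits in at most one interval of each window, called a *piece*.

### C. Problem Definition

Let $T^*$ be the minimum CCT. For a rate vector $\mathbf r$, define
$$\Gamma(\mathbf r)=\sup_{N,D}\ \frac{T^*}{\rho/R}\qquad\text{with }\delta=0 .$$
We seek bounds on $\Gamma(\mathbf r)$, together with schedules that remain efficient when $\delta>0$. Running times count arithmetic operations on real numbers.

### D. Basic Tools

We use four known facts.

**(F1) Greedy bound** [5], [6]. On one core, start a waiting circuit whenever both of its ports are idle. The makespan is at most twice the maximum total busy time of a port, reconfiguration included.

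**(F2) Integrality** [21]. A fractional network flow can be converted into an integral flow by rounding each arc value up or down.

**(F3) Linking** [21, Ch. II]. Consider a bipartite graph with edge capacities and with bounds $\alpha_p\le\beta_p$ on the total edge weight at each vertex $p$. Suppose one nonnegative weighting within the capacities meets the ingress lower bounds and the egress upper bounds. Suppose another meets the egress lower bounds and the ingress upper bounds. Then some nonnegative weighting within the capacities meets all the bounds.

**(F4) Local lemma** [18]. Let finitely many events $\mathcal E$ be determined by independent variables, with $\mathcal E$ depending on $n_{\mathcal E}$ of them. Give the events weights $\pi_{\mathcal E}>0$. Suppose the events depending on any one variable have total weight at most $\gamma\le1/2$, and
$$\Pr[\mathcal E]\le\pi_{\mathcal E}\exp(-2\gamma n_{\mathcal E}).$$
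Then an outcome avoiding all events can be found with $O(\sum\pi_{\mathcal E})$ expected resamplings. This follows from the Moser–Tardos theorem because $1-z\ge\exp(-2z)$ on $[0,1/2]$.

**Lemma 1 (Assignment Rounding).** *Suppose items are fractionally assigned to options. Each item–option variable has nonnegative coefficients in at most two linear forms, called rows. Each item can be assigned to one option in its support so that every row changes by at most four times its largest coefficient.*

*Proof.* Scale each row so that its largest coefficient is one. Suppose $n>0$ variables lie strictly between $0$ and $1$. They belong to at most $n/2$ items. Fewer than $n/2$ rows have total coefficient greater than $4$ on them. Hence some nonzero direction in these variables preserves those rows and all item totals. Move along it until a variable becomes integral, and repeat. A row is unchanged until its total coefficient on fractional variables is at most $4$. After that it changes by at most $4$. ∎

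## IV. Multi-Core Coflow Scheduling

### A. Derivation of the Lower Bound

For an integer $q\ge2$, define a coflow $D_q$ with $N=2q+1$. The ingress ports are $u_a$, $z'_a$ and a hub $o$. The egress ports are $v_a$, $z_a$ and a hub $o'$. For $1\le a,b\le q$, it has

* *heavy* flows $u_a\to z_a$ and $z'_a\to v_a$ of size $1-1/q$;
* *hub* flows $o\to z_a$ and $z'_a\to o'$ of size $1/q$;
* *light* flows $u_a\to v_b$ of size $1/q^2$.

Every port has load one, and the light flows have total size one.

**Theorem 1.** *For any core rates and any $\delta\ge0$, the coflow $D_q$ with $q=\lceil3\sqrt K\rceil$ satisfies $T^*\ge(1+\frac1{29\sqrt K})\rho/R$. Moreover, $\Gamma(\mathbf r)\ge1+\lambda/3$.*

*Proof.* Take a schedule for $D_q$ with CCT $T$ and write $RT=1+g$. Lay its $K$ windows end to end, with total length $1+g$.

Call $u_a$ *free* at position $y$ if its heavy flow is not transmitting there. Let $n(y)$ count the free ports $u_a$, and define $n'(y)$ likewise for the ports $v_a$. Then
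$$\int n=q(1+g)-(q-1)=1+qg .$$
Wherever $o$ transmits, $n\ge1$, and these positions have total length one. Hence $\int\max\{n-1,0\}\le qg$.

At most $n(y)$ light flows transmit at $y$. The light volume sent where $n\ge2$ is therefore at most $2qg$. The same holds where $n'\ge2$. All other light volume is sent where $n=n'=1$.

Within one window, at most two ports $u_a$ can ever be the only free one. Indeed, suppose three distinct ports play this role at positions $y_1<y_2<y_3$. The heavy flow of the second transmits at $y_1$ and $y_3$ but not at $y_2$, which violates non-preemption. The same argument applies to the ports $v_a$.

Thus each window serves at most four light flows at positions with $n=n'=1$. Adding the contributions gives
$$1\le4qg+4K/q^2. \tag{1}$$
For $q=\lceil3\sqrt K\rceil\le4\sqrt K$, this yields $g\ge5/(36q)\ge1/(29\sqrt K)$.

For the second claim, let $q$ be arbitrary. Each heavy flow is silent on a total length of $g+1/q$, and within a window it is silent only on a prefix and a suffix. So $o$ can transmit only within distance $g+1/q$ of an end of a window. The longest window has length at least $\lambda$, while $o$ is silent on a total length of $g$. Hence $\lambda-2(g+1/q)\le g$. Letting $q\to\infty$ proves the claim. ∎

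By (1), attaining $\rho/R$ exactly can require $(N-1)^2/16$ cores.

### B. Approximation Algorithm

#### 1) Algorithm Framework

Algorithm 1 first groups the cores into bundles of similar rate and sets a few bundles aside. It then fills the other bundles in batches, ignoring $\delta$. Finally, it inserts the reconfiguration delays and sends the unserved data through the bundles set aside.

For a real number $Q\ge Q_0$, put
$$\varepsilon=\sqrt{\ln Q/Q},\qquad m=m(Q)=\text{the power of two in }[1/\varepsilon,\,2/\varepsilon).$$
Here $Q$ bounds the remaining port load, measured in windows. A batch uses $m$ windows and, as we will show, loses only a constant number of them at each port. The absolute constants $c_1,c_2,Q_0,c_3,c_4$ are fixed in this order in the analysis.

> **Algorithm 1: Batched Multi-Core Scheduling**
>
> 1. If $c_4\omega>1/2$, use all cores as one bundle, apply (F1), and stop.
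> 2. Set $T=(\rho/R+c_4\Delta)/(1-c_4\omega)$ and $G=\lceil2c_3(\omega+\Delta/T)/\lambda\rceil$.
> 3. Greedily form bundles with rates in $[r_{\max},2r_{\max})$, leaving total rate below $r_{\max}$ unused. Set aside $G$ bundles.
> 4. Put $L=2r_{\max}T$. Sort the windows of the other bundles by non-increasing length; their lengths lie in $[L/2,L]$. Let $\bar\rho$ be their total length.
> 5. While $Q=\bar\rho/L\ge Q_0$ and at least $m(Q)$ windows are unused:
>    * Take the next $m$ windows and cut them to the length $\ell$ of the shortest.
>    * Run the batch procedure on the residual demand divided by $\bar\rho$.
>    * Scale its pieces by $\ell$ and subtract them from the residual demand.
>    * Set $\bar\rho\leftarrow\bar\rho-m\ell+c_2L$.
> 6. Use the first $\delta$ time units of each piece for reconfiguration. Delete pieces that last at most $\delta$.
> 7. Schedule all unserved data on the $G$ bundles by Lemma 6.

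#### 2) Batch Design

The batch procedure receives a matrix $\bar x$ with port loads $\bar\mu_p\le1$. Its windows are the unit intervals of $[0,m)$.

**Size classes.** Let $J=\lceil\log_2(2N)\rceil$ and $\xi_j=2^{1-j}/Q$. A flow $e$ has class $0$ if $\bar x_e\ge1/Q$. It has class $j\in\{1,\dots,J\}$ if $\xi_j/2\le\bar x_e<\xi_j$. Smaller flows are skipped in this batch; their load at any port is at most $1/Q\le\varepsilon$.

Set $x=(1-c_1\varepsilon)\bar x$, and let $\mu_{p,j}$ be the class-$j$ load of port $p$ under $x$. For $Q_0$ large enough, $c_1\varepsilon\le1/2$. For $j\ge1$, the number $\deg_j(p)$ of class-$j$ flows at $p$ then satisfies the first of the following estimates. The second follows from the definition of $\varepsilon$.
$$\deg_j(p)\le4\mu_{p,j}/\xi_j\le2^{j+1}Q,\qquad \xi_j\ln(2^jQ)\le4j2^{-j}\varepsilon^2. \tag{2}$$

**Slots and reservation sizes.** For $-\log_2m\le i\le J$, the *level-$i$ slots* are the $m2^i$ consecutive intervals of length $2^{-i}$ that partition $[0,m)$. The level-$0$ slots are the windows. There is one *round* for each level $i>-\log_2m$. For rounds $i$ and classes $j\ge1$, define
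$$\eta_i=\varepsilon2^{-|i|/2},\qquad t_{p,i}=\varepsilon+\sum_{j'>\max\{i,0\}}\mu_{p,j'},\qquad
s_{p,j,i}=\begin{cases}\eta_i/t_{p,i},&i<j,\\ \eta_j/(\mu_{p,j}+\eta_j),&i=j,\end{cases}$$
$$h_{p,j}=\frac1{14}\sum_{i\le j}s_{p,j,i},\qquad b_{p,j}=10^4\varepsilon\,(j2^{-j/2}+\mu_{p,j}),\qquad \nu_{p,j}=\frac{32m}{Q\,t_{p,j-1}}.$$
The terms $h$ and $b$ absorb random fluctuations, and $\nu$ leaves room for rounding. Since $\sum_i\eta_i<6\varepsilon$, we have $s_{p,j,i}\le1$ and $h_{p,j}\le1/2$. Also $\nu_{p,j}\le64/\ln Q\le1/2$ for large $Q_0$.

Port $p$ reserves a fraction $\varphi_{p,j}$ of the batch for class $j$. This fraction is the least multiple of $2^{-j}/m$ satisfying
$$(1-\nu_{p,j})\varphi_{p,j}\ge(1+h_{p,j})(\mu_{p,j}+b_{p,j})+b_{p,j}. \tag{3}$$
In particular, $\varphi_{p,j}\ge\mu_{p,j}+\eta_j$.

**Placing large flows (rounds $i\le0$).** Use (F2) to round the values $mx_e$ of class $0$, together with their port sums, up or down. The result is a bipartite multigraph $H$ of maximum degree at most $m$. Give it to the slot $[0,m)$.

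In round $i$, decompose the multigraph of each level-$(i-1)$ slot into closed and open trails. Do so in such a way that each odd-degree port ends exactly one open trail and no other port ends any. Give the edges of each trail alternately to the two halves of the slot, with an independent fair coin choosing the starting half.

Closed trails have even length, so each degree is halved up to rounding. After round $0$, each window holds a matching. Its edges transmit for the entire window, and the unmatched ports are *free* there.

**Reserving slots (rounds $i\ge1$).** Each port $p$ independently chooses a uniformly random set $A_{p,i}$ of $m2^i\varphi_{p,i}$ level-$i$ slots among those in which it is free. It is no longer free in the chosen slots.

In every round, the random choices are resampled until they avoid the events defined in the proof of Lemma 3.

**Assigning small flows.** Each class-$j$ flow $uv$ is either left unserved or given one slot of $A_{u,j}\cap A_{v,j}$, as described in the proof of Lemma 4.

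### C. Analysis of Performance Guarantees

#### 1) Reservation-Phase Bounds

Let $f_{p,i}$ be the fraction of the batch in which $p$ remains free after round $i$. Thus $f_{p,i}=1-\deg_H(p)/m$ for $i\le0$, and $f_{p,i}=f_{p,i-1}-\varphi_{p,i}$ for $i\ge1$. These numbers are not random.

**Lemma 2 (Reservation Budget).** *Every port $p$ satisfies*
$$\sum_{j\ge1}\big[(h_{p,j}+\nu_{p,j})\mu_{p,j}+b_{p,j}+(\varphi_{p,j}-\mu_{p,j})\big]=O(\varepsilon), \tag{4}$$
*with a constant independent of $c_1$. For a suitable $c_1$, we have $f_{p,i}\ge t_{p,i}$ for all $i$, so all reservations fit.*

*Proof.* Exchanging sums and using the definition of $t_{p,i}$ gives
$$14\sum_jh_{p,j}\mu_{p,j}\le\sum_i\eta_i+\sum_{j\ge1}\eta_j\le12\varepsilon .$$
Since $\mu_{p,j}=t_{p,j-1}-t_{p,j}$ and $t_{p,0}/t_{p,J}\le2/\varepsilon\le Q$,
$$\sum_j\nu_{p,j}\mu_{p,j}\le\frac{32m}Q\ln\frac{t_{p,0}}{t_{p,J}}\le32m\varepsilon^2\le64\varepsilon .$$
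Also $\sum_jb_{p,j}=O(\varepsilon)$. Minimality in (3) gives
$$\varphi_{p,j}-\mu_{p,j}\le O\big((h_{p,j}+\nu_{p,j})\mu_{p,j}+b_{p,j}\big)+2^{-j}/m,$$
and (4) follows.

Choose $c_1$ so that $\sum_j(\varphi_{p,j}-\mu_{p,j})\le(c_1-2)\varepsilon$. We have $\deg_H(p)/m\le\mu_{p,0}+\varepsilon$ and $\sum_{j\ge0}\mu_{p,j}\le1-c_1\varepsilon$. Together these give $f_{p,i}\ge t_{p,i}$. ∎

When a class $j\ge1$ is fixed, we omit its index from $\mu,h,b,\nu,\varphi$ and $A$. Sums over $v$ then range over the class-$j$ neighbors of $u$.

The next lemma says that, in every slot, about the expected share of each port's neighbors is available. The factors $1\pm h_v$ charge most of the fluctuation to neighbors with small reservations, for which a large relative error costs little time.

**Lemma 3 (Balanced Reservations).** *The random choices can be fixed so that the following hold for every class $j\ge1$. For every port $u$, on either side, and every level-$j$ slot $I$,*
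$$\sum_{v:\,I\in A_v}x_{uv}\frac{1+h_v}{\varphi_v}\ge\mu_u-b_u,\qquad
\sum_{v:\,I\in A_v}x_{uv}\frac{1-h_v}{\varphi_v}\le\mu_u+b_u. \tag{5}$$
*For every class-$j$ flow $uv$,*
$$|A_u\cap A_v|\le\frac{2m2^j\varphi_u\varphi_v}{\max\{t_{u,j-1},t_{v,j-1}\}}+7\ln(2^jQ). \tag{6}$$

*Proof.* We fix the rounds in increasing order. In round $i$, all earlier choices are fixed and we apply (F4) with $\gamma_i=2^{-|i|}/Q$.

*Availability ratios.* For a class $j$ and a slot $I$ of level $i\le j$, define
$$Z_v(I)=\begin{cases}
(1-2^i\deg_I(v))/f_{v,0},&i\le0,\\
\mathbf 1[v\text{ is free in }I\text{ after round }i]/f_{v,i},&1\le i<j,\\
\mathbf 1[I\in A_v]/\varphi_v,&i=j.
\end{cases}$$
Here $\deg_I$ is the degree in the multigraph of $I$. On the slot $[0,m)$ we have $Z_v=1$.

Let $\hat I$ be the level-$(i-1)$ slot containing $I$, and put $Y_v=Z_v(I)-Z_v(\hat I)$. In the three cases, let $\sigma_v$ be $2^i/f_{v,0}$, $1/f_{v,i}$ and $1/\varphi_v$, respectively. Then
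$$\mathbb EY_v=0,\quad|Y_v|\le\sigma_v,\quad\mathbb EY_v^2\le\sigma_vZ_v(\hat I),\quad\varepsilon2^{-i/2}\sigma_v\le s_{v,j,i}. \tag{7}$$
To see this for $i\le0$, note that $Y_v=0$ if $\deg_{\hat I}(v)$ is even. If it is odd, then $Y_v=\pm\sigma_v/2$ with equal probability and $Z_v(\hat I)\ge\sigma_v/2$. For $i\ge1$, the value $Z_v(I)$ lies in $\{0,\sigma_v\}$ and has mean $Z_v(\hat I)$. The last inequality in (7) uses Lemma 2 and $\varphi_v\ge\mu_v+\eta_j$.

*Load events.* Fix $j\ge\max\{i,1\}$, a port $u$, and a level-$i$ slot $I$. Put
$$h_v^{(i)}=\frac1{14}\sum_{i'\le i}s_{v,j,i'},\qquad a_v^\pm=x_{uv}(1\pm h_v^{(i)}),$$
$$\theta=\frac{\varepsilon2^{-i/2}}{112\,\xi_j},\qquad\Lambda=6\ln(2^jQ)+2\gamma_i\deg_j(u).$$
For each sign, declare the following event bad:
$$\mp\sum_va_v^\pm Y_v>\frac1{14}\sum_vx_{uv}s_{v,j,i}Z_v(\hat I)+\frac\Lambda\theta. \tag{8}$$

Each $Y_v$ depends on at most one variable of the round, either a trail coin or the set $A_{v,i}$. Each variable affects at most two of the $Y_v$. Moreover, $a_v^\pm\le2x_{uv}\le2\xi_j$, so (7) gives $|2\theta a_v^\pm Y_v|\le1$.

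Apply Cauchy–Schwarz to each pair sharing a variable, and then use $\exp(z)\le1+z+z^2$ for $|z|\le1$. This gives
$$\begin{aligned}
\mathbb E\exp\Big(\mp\theta\sum_va_v^\pm Y_v\Big)
&\le\prod_v\big(\mathbb E\exp(\mp2\theta a_v^\pm Y_v)\big)^{1/2}\\
&\le\exp\Big(2\theta^2\sum_v(a_v^\pm)^2\sigma_vZ_v(\hat I)\Big)\\
&\le\exp\Big(\frac\theta{14}\sum_vx_{uv}s_{v,j,i}Z_v(\hat I)\Big).
\end{aligned}$$
By Markov's inequality, (8) has probability at most $\exp(-\Lambda)$. It depends on at most $\deg_j(u)$ variables.

*Overlap events.* In round $i=j$, also declare each failure of (6) bad. Assume $t_{u,j-1}\ge t_{v,j-1}$. Given $A_v$, the count $X=|A_u\cap A_v|$ is hypergeometric with mean at most $m2^j\varphi_u\varphi_v/t_{u,j-1}$. Hoeffding's comparison with sampling with replacement [22] gives $\mathbb E\exp(X)\le\exp(2\,\mathbb EX)$ under this conditioning. So (6) fails with probability at most $(2^jQ)^{-7}$. This event depends on two variables.

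*Avoiding the events.* Give every class-$j$ event weight $(2^jQ)^{-6}$. The probability bounds above are then those required by (F4). By (2) and $m2^i\le2^jQ$, one variable occurs in at most
$$8(2^jQ)^2+2^{j+1}Q\le(2^jQ)^3$$
class-$j$ events. The total weight at that variable is at most
$$\sum_{j\ge\max\{i,1\}}(2^jQ)^{-3}\le\gamma_i,$$
where for $i\le0$ we use $2^{|i|}\le m\le Q$. Hence all bad events of the round can be avoided.

*Summing the errors.* Avoiding (8) with the upper sign means that
$$\sum_vx_{uv}(1+h_v^{(i)})Z_v(I)\ge\sum_vx_{uv}(1+h_v^{(i-1)})Z_v(\hat I)-\Lambda/\theta .$$
Similarly, the sum with factors $1-h_v^{(i)}$ increases by at most $\Lambda/\theta$. Both sums equal $\mu_u$ on $[0,m)$, and at level $j$ they are the sums in (5). By (2) and $\gamma_i\le2^{-|i|}\varepsilon^2$, the total error is at most
$$\sum_{i\le j}112\,\varepsilon\,2^{i/2}\big(24j2^{-j}+8\cdot2^{-|i|}\mu_u\big)\le b_u .$$
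This proves (5). ∎

#### 2) Assignment-Phase Bound

**Lemma 4 (Batch Bound).** *The batch procedure can be completed to a feasible set of pieces with the following properties, where $c_2$ is an absolute constant.*

1. *A class-$0$ flow $e$ occupies at most $Q\bar x_e$ whole windows.*
2. *A flow of class $j\ge1$ has at most one piece, of length $2^{-j}\le Q\bar x_e$.*
3. *Every port $p$ transmits for a total length of at least $m\bar\mu_p-c_2$.*

*Proof.* A class-$0$ flow occupies at most $\lceil mx_e\rceil$ windows. This is at most $Q\bar x_e$, because $Q\bar x_e\ge1$ and $m\le Q/2$. Class $0$ gives port $p$ a total length of at least $m\mu_{p,0}-1$.

Now fix $j\ge1$ and define
$$\alpha_p=\frac{(1-h_p)(\mu_p-b_p)}{\varphi_p},\qquad\beta_p=\frac{(1+h_p)(\mu_p+b_p)}{\varphi_p},\qquad\zeta_p=\nu_p+\frac{b_p}{\varphi_p}.$$
By (3), $\beta_p+\zeta_p\le1$.

*A fractional matching in each slot.* Consider the ports that reserved a level-$j$ slot $I$ and the class-$j$ flows between them. For ingress $u$ and egress $v$, take the weights
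$$x_{uv}\frac{(1-h_u)(1+h_v)}{\varphi_u\varphi_v}.$$
By (5), they sum to at least $\alpha_u$ at each ingress port and at most $\beta_v$ at each egress port. Exchanging the two signs gives the opposite pair of bounds. Both weightings lie within the capacities $2\xi_j/(\varphi_u\varphi_v)$. By (F3), there is a weighting $y^I$ within these capacities whose sum at each such port $p$ lies in $[\alpha_p,\beta_p]$.

*One slot for each flow.* Put $w_e=\sum_Iy^I_e$, and let $p$ be either endpoint of $e$. The other endpoint has $\varphi\ge\eta_j$, so (2) and (6) give
$$w_e\le\frac{8m}{Q\,t_{p,j-1}}+\frac{56\,\varepsilon j2^{-j/2}}{\varphi_p}\le\frac{\zeta_p}4 .$$
Regard each flow $e=uv$ with $w_e>0$ as an item, assigned to slot $I$ with fraction $y^I_e/w_e$. This variable has coefficient $w_e$ in rows $(u,I)$ and $(v,I)$. Lemma 1 moves the whole weight of each flow into a single slot. Afterward, the weight at $(p,I)$ lies in $[\alpha_p-\zeta_p,1]$ for every $I\in A_p$.

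*Integral matchings.* These weights define a fractional flow through the layers
$$\text{source}\to u\to(u,I)\to(v,I)\to v\to\text{sink}.$$
Each flow of the coflow corresponds to at most one middle arc. Rounding by (F2) therefore gives a matching in each slot and uses each flow at most once. Let each selected flow transmit throughout its slot. At any port, slots of different classes are disjoint from one another and from its class-$0$ windows, so the pieces are feasible.

The arc joining $p$ to the source or sink is also rounded. Hence $p$ is matched in at least $m2^j\varphi_p(\alpha_p-\zeta_p)-1$ slots. Their total length is at least
$$m\big(\mu_p-h_p\mu_p-2b_p-\nu_p\varphi_p\big)-2^{-j}.$$
Use $\nu_p\varphi_p\le\nu_p\mu_p+(\varphi_p-\mu_p)$ and sum over the classes with (4). The scaling by $1-c_1\varepsilon$ and the skipped flows cost another $O(m\varepsilon)$. Thus $p$ transmits for at least $m\bar\mu_p-O(m\varepsilon)-2$. Since $m\varepsilon<2$, property 3 follows. ∎

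#### 3) Residual-Demand Bound

Take $Q_0$ large enough for the preceding estimates and so that $m(Q)\ge4c_2$ for all $Q\ge Q_0$.

**Lemma 5 (Residual Load).** *Suppose $\lambda\le1/2$ and the windows in Step 4 have total length at least $\rho$. After Step 6, the unserved data has maximum port load $\rho'=O(R(\omega T+\Delta))$. The constant does not depend on the choice of $T$ or $G$.*

*Proof.* We first check that $\bar\rho$ always bounds the residual port loads. This holds initially. In a batch, Lemma 4 gives flow $e$ a volume of at most $\ell Q\bar x_e\le\bar\rho\bar x_e$, so no flow is overserved. Since $m\ell\le\bar\rho$, the new load at $p$ is at most
$$(\bar\rho-m\ell)\bar\mu_p+c_2\ell\le\bar\rho-m\ell+c_2L .$$

Initially $Q\le RT/L\le1/\lambda$. Each batch decreases $Q$ by at least $m/2-c_2\ge m/4$. It therefore decreases $\sqrt Q$ by at least $1/(8\sqrt{\ln(1/\lambda)})$. So there are at most $8\omega/\lambda$ batches, each with $m\le2/\sqrt\lambda$.

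The windows are sorted, so the differences between the longest and shortest windows of the batches sum to at most $L/2$. Cutting windows thus discards a total length of at most $L/\sqrt\lambda$.

At any time, $\bar\rho$ equals the length of the unused windows, plus the discarded length, plus $c_2L$ for each completed batch. When the loop stops, either $\bar\rho<Q_0L$ or fewer than $2/\sqrt\lambda$ windows are unused. In both cases,
$$\bar\rho=O(L\omega/\lambda)=O(\omega RT).$$

It remains to count the data lost in Step 6. A port has at most one class-$0$ piece in each bundle. These pieces lose at most $\delta R$ at that port.

Call all other pieces *short*. A short piece of class $j$ has volume at least $L2^{-j-1}$, while its flow has residual demand below $\bar\rho\xi_j=L2^{1-j}$. It therefore removes at least a quarter of that residual demand.

After the first $n=\lceil4\ln(1/\lambda)\rceil$ short pieces of a flow, all its later pieces together carry at most a $\lambda$ fraction of its size. Each of the first $n$ loses at most $2r_{\max}\delta$. The total loss at a port is thus at most
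$$\delta R+2n\tau r_{\max}\delta+\lambda\rho=O(R(\Delta+\omega T)),$$
using $\rho\le RT$ and $\lambda\le\omega$. ∎

**Lemma 6 (Clean-Up Bound).** *Demand with maximum port load $\rho'$ and at most $\tau$ flows per port can be served on $G$ bundles, each of rate at least $r_{\max}$, within time*
$$\frac{10\rho'/r_{\max}+2\tau\delta}G+10\delta .$$

*Proof.* Assume $\rho'>0$. Cut each flow of size $d$ into $\lceil dG/\rho'\rceil$ equal chunks. Each port has at most $G+\tau$ chunks, each of size at most $\rho'/G$. Give a chunk of size $z$ the cost $\delta+z/r_{\max}$.

Assign each chunk fractionally and uniformly to the bundles. Apply Lemma 1 with one row for each port and bundle. Each row then has cost at most
$$\frac{\rho'/r_{\max}+(G+\tau)\delta}G+4\Big(\delta+\frac{\rho'}{Gr_{\max}}\Big).$$
Merge the chunks of a flow that share a bundle into one circuit, and apply (F1) on each bundle. ∎

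#### 4) Completion-Time Guarantee

**Theorem 2.** *There is an absolute constant $C$ such that, for all $N$, $D$, $\delta\ge0$ and core rates, Algorithm 1 returns a feasible schedule with CCT at most*
$$\Big(1+C\sqrt{\lambda\ln(2/\lambda)}\Big)\frac\rho R+C\big(1+\tau\lambda\ln(2/\lambda)\big)\delta. \tag{9}$$
*Its expected running time is polynomial in $N$ and $K$.*

*Proof.* Note that $\tau\delta\le\Delta/\lambda$ when $\lambda\le1/2$. We may therefore fix $c_3$ so that, under the assumptions of Lemma 5,
$$10\rho'/r_{\max}+2\tau\delta\le c_3(\omega T+\Delta)/\lambda. \tag{10}$$
Put $c_4=4c_3+20$.

If $c_4\omega>1/2$, Step 1 gives CCT at most
$$2(\rho/R+\tau\delta)\le(1+2c_4\omega)\rho/R+8c_4^2\Delta .$$

Otherwise $\omega\le1/40$, which implies $\lambda\le1/2$ and $\lambda\le\omega$. The unused cores and any $G$ bundles have total rate at most
$$(2G+1)r_{\max}\le c_4R(\omega+\Delta/T)=R-\rho/T .$$
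So more than $G$ bundles exist, and the windows in Step 4 have total length at least $\rho$. Lemma 5 applies.

By (10) and Lemma 6, Step 7 finishes by $T/2+10\delta$. This is at most $T$, since $T\ge c_4\Delta\ge20\delta$. All other circuits lie within their windows. Each bundle is used in at most one batch or in Step 7, so each flow has at most one circuit on each core. Finally,
$$T\le(1+2c_4\omega)\rho/R+2c_4\Delta,$$
which proves (9).

There are at most $K$ batches. In each, $Q\le1/\lambda\le K$, so there are $O(KN)$ slots and polynomially many bad events. The expected number of resamplings is polynomial by (F4). All other steps use network flows or linear algebra on systems of polynomial size. ∎

Theorems 1 and 2 answer the question of Section III-C.

**Corollary 1.** *For every rate vector,*
$$\max\Big\{\frac1{29\sqrt K},\frac\lambda3\Big\}\le\Gamma(\mathbf r)-1\le C\sqrt{\lambda\ln(2/\lambda)} .$$
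*Hence $\Gamma(\mathbf r)\to1$ along a sequence of networks if and only if $\lambda\to0$. If $K\ge2$ and $r_{\max}=O(R/K)$, then $\Gamma(\mathbf r)-1$ is both $\Omega(1/\sqrt K)$ and $O(\sqrt{\log K/K})$.*

**Corollary 2.** *On $K$ identical cores, Algorithm 1 is a $(1+o(1))$-approximation for the CCT as $K\to\infty$, provided that $(1+\tau\ln K/K)\delta=o(\rho/R)$.*

For identical cores, the reconfiguration term in (9) is within $O(\log K)$ of the best possible. Indeed, suppose one port attains both $\rho$ and $\tau$. Averaging its busy time over the cores gives $T^*\ge\rho/R+\tau\delta/K$, as in [14], and $T^*\ge\rho/R+\delta$ always holds [1].

**Corollary 3.** *Consider several coflows available at time zero, with no circuit reuse between them. Let $\rho$ and $\tau$ be the maximum cumulative load and flow count at a port. All the coflows can be completed within the bound (9).*

*Proof.* Run Steps 1–5 on the sum of the demand matrices, with the cumulative $\tau$. If Step 1 applies, keep the flows separate there. Otherwise, for each port pair, lay its individual flows consecutively along its pieces. Each flow still has at most one interval per bundle, and at most one extra piece per flow is created. Step 6 then loses at most $2\tau r_{\max}\delta=O(R\Delta)$ more at each port. Lemma 6 applies unchanged to parallel flows, so the proof of Theorem 2 goes through with $c_3$ and $C$ enlarged. ∎

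## V. Conclusions

For splittable flows with one uninterrupted circuit per core and zero reconfiguration delay, $K$ identical OCS cores deliver all but an $O(\sqrt{\log K/K})$ fraction of their aggregate bandwidth to any coflow. A loss of $\Omega(1/\sqrt K)$ is unavoidable for every choice of rates. With heterogeneous rates, the worst-case loss vanishes exactly when the fastest core's share vanishes. A positive delay contributes only the additive term in (9).

The factor $\sqrt{\log K}$ between the two bounds remains open. So does the value of $\Gamma$ for small $K$, where our upper bound does not improve on greedy scheduling.
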